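\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nex}{\overline{\mathcal{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Berry--Esseen bounds for asymmetry tests\\ in cell lineage data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-sample normal approximation is established for least-squares estimation in an asymmetric bifurcating autoregressive process observed on several incomplete genealogical trees. It is uniform over convex sets, allows any number of trees of any shapes, and requires four moments of a martingale difference noise. For super-critical two-type Galton--Watson genealogies, the error for the studentized estimators and the Wald symmetry tests is of order $N^{-1/2}$ given the genealogies, where $N$ is the number of observed cells. This rate holds for all stable coefficients and cannot be improved. Studentization is essential: under the usual normalization by $\sqrt N$, the error may decay as an arbitrarily small power of $N$. The rate $N^{-1/2}$ is also obtained for the estimators of the noise covariance.
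\end{abstract}

\section{Introduction}

In a cell lineage experiment, a quantity such as the growth rate is measured on the descendants of some initial cells, and the measurements are indexed by binary trees. The bifurcating autoregressive (BAR) process of Cowan and Staudte \cite{CS} describes each measurement as an affine function of that of the mother, plus a noise. Motivated by experiments on aging in \emph{Escherichia coli} \cite{SMPT}, Guyon \cite{Guy} allowed different coefficients for the two daughters and proved a central limit theorem for the least-squares estimator. A martingale treatment was given in \cite{BSG}, missing cells were included in \cite{DM,SGM11}, and random coefficients in \cite{SGMrc}. These papers consider one large tree. Inference from many small trees was studied separately, see e.g.\ \cite{HB}.

The closest work to ours is that of de Saporta, G\'egout-Petit and Marsalle \cite{SGM}. They pool a fixed number of trees, observed through super-critical two-type Galton--Watson (GW) processes. Under assumptions on the conditional moments of the noise up to order sixteen, their Theorems~4.1 and~4.2 give the consistency and asymptotic normality of the pooled estimators, provided that at least one tree survives. Symmetry tests follow, but with no bound on the difference between their true and nominal levels.

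To our knowledge, no Berry--Esseen bound is available for these estimators, even on one complete tree. The later quantitative results for BAR estimators are deviation inequalities and moderate deviation principles \cite{BDG,BD}. The general bound of Fan and Shao \cite{FS} for scalar self-normalized martingales is at best of order $N^{-1/5}$ with four moments and $N^{-7/17}$ with sixteen. The rate $N^{-1/2}$ is known for studentized sums of independent variables \cite{BG} and of weakly dependent sequences \cite{CLZ,JW}. On a tree, however, one innovation acts on exponentially many cells, and empirical averages may fluctuate on a scale much larger than $N^{-1/2}$ \cite{BDel}.

We show that the studentized least-squares estimator nevertheless approaches the normal law at rate $N^{-1/2}$, throughout the stability region. This sharpens the BAR part of \cite[Theorem~4.2]{SGM} in four ways. Convergence in law becomes a non-asymptotic bound of optimal order. Sixteen moments are reduced to four (eight for the variance estimators). The number of trees may vary freely with the number of generations. Finally, the basic bound needs no probabilistic model for the genealogies. We also prove that this rate is false for the normalization used in that theorem.

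Section~\ref{s:method} explains the method and Section~\ref{s:model} sets up the model. The estimators and the results are in Section~\ref{s:inf}. The precise assumptions and all the proofs are in the appendix.

\section{Methodology}\label{s:method}

Up to smaller terms, a studentized least-squares estimator has the form $\Lambda M$. Here $M$ is the final value of a martingale with bracket $V$, and $\Lambda$ is a function of the design matrices such that $\Lambda V\Lambda^t=I$. This martingale, and the idea of conditioning on the whole observation process, come from \cite{BSG,SGM11}. The usual next step is to replace the normalized design matrices by their limits. This costs as much as their fluctuations, which is too much for our purpose.

We use forecasts instead of limits. Once generation $\ell$ is known, we replace the design matrices by their conditional expectations, which gives a matrix $\Lambda_\ell$. If $M_\ell$ and $V_\ell$ are the current values of the martingale and its bracket, we consider the Gaussian law
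\[
\cN\big(\Lambda_\ell M_\ell,\ I-\Lambda_\ell V_\ell\Lambda_\ell^t\big).
\]
For $\ell=0$ it is exactly the standard normal law. Passing to the next generation produces two errors. The first comes from the new martingale increments. It is handled by Lindeberg's replacement method, with the variance yet to come acting as a smoothing kernel, as in Bolthausen \cite{Bol}. The second comes from updating $\Lambda_\ell$. An early generation may change the forecast considerably, but this change only acts on the small part of the martingale built so far. This compensation yields the rate $N^{-1/2}$. The last generation is conditionally independent, and we treat it with an inequality of Shao and Zhang \cite{SZ}.

\section{Model}\label{s:model}

\subsection{Bifurcating autoregressive process}

Consider $m$ binary trees. A cell $u$ belongs to generation $|u|$, the $m$ ancestors forming generation $0$. Its daughters $u0$ and $u1$ have types $0$ and $1$, and its mother is $u^-$. The characteristics satisfy
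\[
X_{ui}=a_i+b_iX_u+\eps_{ui},\qquad i\in\{0,1\}.
\]
We set $\theta=(a_0,b_0,a_1,b_1)^t$ and assume that $\beta=\max(|b_0|,|b_1|)<1$. Given the past, the vectors $e_u=(\eps_{u0},\eps_{u1})^t$ of a generation are independent and centered, with bounded fourth moments and a fixed positive definite covariance
\[
\Gamma=\begin{pmatrix}\sigma_0^2&\rho\\ \rho&\sigma_1^2\end{pmatrix}.
\]
Their conditional laws may otherwise depend on the past in any way.

\subsection{Observed genealogies}

Let $\delta_u=1$ if $u$ is observed and $\delta_u=0$ otherwise. The ancestors are observed, $\delta_{ui}\le\delta_u$, and $(\delta_u)$ is independent of $(X_u)$. Write $\cO$ for the $\sigma$-field generated by $(\delta_u)$. Let $\G_\ell^*$ and $\T_\ell^*$ be the sets of observed cells of all the trees in generation $\ell$ and up to generation $\ell$, and let $N_\ell=|\T_\ell^*|$.

The data are available up to generation $n\ge2$. Our bounds involve three numbers describing the observed forest.
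\begin{itemize}
\item $N=N_{n-1}$. Note that $N\le|\T_n^*|\le3N$.
\item $L$ is the number of cells of $\G^*_{n-1}$ whose sister and two daughters are all observed.
\item $S$ measures the influence of the cells on their descendants. For $u\in\T^*_{n-1}$, let $w_u=\sum_v\beta^{|v|-|u|}$, where $v$ runs over $u$ and its descendants in $\T_{n-1}^*$ and $0^0=1$. Then
\[
S=\sum_{\ell=1}^{n-1}N_{\ell-1}^{1/2}\,\omega_\ell,\qquad \omega_\ell^2=\sum_{u\in\G_\ell^*}w_u^2 .
\]
\end{itemize}
For complete trees, $L\ge N/2$ and $S$ is at most an absolute constant times $N/(1-\beta)$.

The model of \cite{SGM} is the special case where the genealogies are independent two-type GW trees. There, an observed cell $u$ of type $i$ has $(\delta_{u0},\delta_{u1})=(l_0,l_1)$ with probability $p^{(i)}(l_0,l_1)$. We then denote by $\pi$ the dominant eigenvalue of the mean matrix, and by $\nex$ the event that at least one tree is infinite.

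\section{Inference}\label{s:inf}

\subsection{Least-squares estimators and test statistics}

Unless otherwise indicated, sums over $u$ run over $\T^*_{n-1}$. Set $z_u=(1,X_u)^t$ and $D_u=\mathrm{diag}(\delta_{u0},\delta_{u1})$. The pooled least-squares estimator of \cite{SGM} is
\[
\wh\theta=\Sigma^{-1}\sum_u\begin{pmatrix}\delta_{u0}X_{u0}\\ \delta_{u1}X_{u1}\end{pmatrix}\otimes z_u,
\qquad \Sigma=\sum_uD_u\otimes z_uz_u^t .
\]
Let $\wh\eps_{ui}=X_{ui}-\wh a_i-\wh b_iX_u$, $n_i=\sum_u\delta_{ui}$ and $n_{01}=\sum_u\delta_{u0}\delta_{u1}$. We estimate $\Gamma$ by the matrix $\wh\Gamma$ with entries
\[
\wh\sigma_i^2=\frac1{n_i}\sum_u\delta_{ui}\wh\eps_{ui}^{\,2},\qquad
\wh\rho=\frac1{n_{01}}\sum_u\delta_{u0}\delta_{u1}\wh\eps_{u0}\wh\eps_{u1}.
\]
These are the ordinary residuals, whereas \cite{SGM} computes the residuals of each generation from the estimator based on the earlier ones. Set
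\[
\wh\Omega=\Sigma^{-1}\Big(\sum_uD_u\wh\Gamma D_u\otimes z_uz_u^t\Big)\Sigma^{-1}.
\]
Let $g$ be a $C^2$ map from an open set containing $\theta$ to $\R^q$, whose $4\times q$ gradient matrix $J$ at $\theta$ has rank $q$. With $\wh J$ the gradient at $\wh\theta$, the studentized statistic is
\[
T=(\wh J^t\wh\Omega\wh J)^{-1/2}\big(g(\wh\theta)-g(\theta)\big).
\]
Any statistic is set to $0$ when it is not defined. Coordinates of $\theta$ give confidence intervals. The two symmetry tests for $\theta$ correspond to
\begin{equation}\label{tests}
g(\theta)=(a_0-a_1,b_0-b_1)^t\qquad\text{and}\qquad g(\theta)=\frac{a_0}{1-b_0}-\frac{a_1}{1-b_1}.
\end{equation}

\subsection{Rate of normal approximation}

For a random vector $Y$, let
\[
d(Y)=\sup_A|\PP(Y\in A)-\cN(0,I)(A)|,
\]
where $A$ runs over convex Borel sets. We write $d_\cO(Y)$ and $d_{\nex}(Y)$ when $\PP$ is conditioned on $\cO$ and on $\nex$. Assumptions (H.1) to (H.5) are listed in Appendix~\ref{a:hyp}. The first three are those described in Section~\ref{s:model}, and do not include the GW model.

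\begin{theorem}\label{th:main}
Under assumptions \emph{(H.1--3)}, there is a constant $C$, depending only on $\theta$, $\Gamma$, $g$ and the fourth moment bound $K$, such that for all $m\ge1$, all $n\ge2$ and every observed forest with $L\ge1$,
\[
d_\cO(T)\le C\,\frac{N(N+S)}{L^{5/2}} .
\]
\end{theorem}

The bound is of order $N^{-1/2}$ as soon as $N/L$ and $S/N$ are bounded. Since balls are convex, it also bounds the Kolmogorov distance between the conditional law of $|T|^2$ and the $\chi^2(q)$ law. It therefore controls the coverage error of the confidence regions and the level error of the Wald tests of $g(\theta)=0$, including both tests in \eqref{tests}.

For the noise parameters, let $\phi=(\sigma_0^2,\sigma_1^2,\rho)^t$, let $\wh\phi$ be its estimator, and let $\mathbf n=\mathrm{diag}(n_0,n_1,n_{01})$. Fix a set $\mathcal I$ of coordinates; the cases considered in \cite{SGM} are $(\sigma_0^2,\sigma_1^2)$ and $\rho$. Let $s_u$ and $E_u$ be the restrictions to $\mathcal I$ of $(\eps_{u0}^2,\eps_{u1}^2,\eps_{u0}\eps_{u1})^t-\phi$ and of $\mathrm{diag}(\delta_{u0},\delta_{u1},\delta_{u0}\delta_{u1})$. With $\Xi$ the covariance matrix of $s_u$, set
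\[
T^\phi=\Big(\sum_uE_u\Xi E_u\Big)^{-1/2}\big(\mathbf n(\wh\phi-\phi)\big)_{\mathcal I}.
\]

\begin{theorem}\label{th:var}
Under assumptions \emph{(H.1--3)} and \emph{(H.5)}, for all $m\ge1$, all $n\ge2$ and every observed forest with $L\ge1$, one has $d_\cO(T^\phi)\le CN/L^{3/2}$, where $C$ depends only on $\theta$, $\Gamma$, $K$ and $\Xi$.
\end{theorem}

We now specialize to super-critical GW genealogies.

\begin{theorem}\label{th:GW}
Suppose that assumptions \emph{(H.1--4)} hold.
\begin{enumerate}
\item[(i)] For fixed $m$ and $n\to\infty$, almost surely on $\nex$, one has $\wh\theta\to\theta$, $\wh\Gamma\to\Gamma$ and
\[
d_\cO(T)=O\big(|\T_n^*|^{-1/2}\big).
\]
\item[(ii)] There are constants $C,c>0$ such that for all $m\ge1$ and $n\ge3$,
\[
d_{\nex}(T)\le C(m\pi^n)^{-1/2}+C\exp(-cm).
\]
\item[(iii)] One has $d_{\nex}(T)\to0$ whenever $m+n\to\infty$ with $n\ge3$.
\end{enumerate}
If \emph{(H.5)} also holds, the same statements are true for $T^\phi$.
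\end{theorem}

Statement (iii) covers few large trees, many small trees and all intermediate regimes. Taking for $g$ the identity, and using the convergence of the normalized design matrices proved in \cite{SGM}, one recovers the central limit theorem for $\sqrt N(\wh\theta-\theta)$ given there.

\subsection{Optimality}

The last result shows that neither the rate nor the normalization can be changed. We denote by $\Phi$ the standard normal distribution function.

\begin{theorem}\label{th:low}
Suppose that all cells are observed.
\begin{enumerate}
\item[(i)] Let $\theta=0$ and $g(\theta)=a_0+b_0$. Let the ancestors and all the noise variables be independent and uniform on $\{-1,1\}$. There is $c>0$ such that $d(T)\ge cN^{-1/2}$ for all $m\ge1$ and $n\ge2$ with $N$ large enough.
\item[(ii)] Let $m=1$, $a_0=a_1=0$ and $b_0=b_1=b\in(2^{-1/2},1)$. Let the noise variables be independent and standard normal, and let the ancestor have a deterministic value $x$. The limit law of $\sqrt N(\wh a_0+\wh b_0-b)$ is $\cN(0,2-b^2)$, but if $x$ is large enough, then for all large $n$,
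\[
\PP\Big(\sqrt N(\wh a_0+\wh b_0-b)\le\sqrt{2-b^2}\Big)-\Phi(1)\ge b^n .
\]
\end{enumerate}
\end{theorem}

In (ii), $b^n$ is of order $N^{-\log_2(1/b)}$. This exponent is less than $1/2$ and tends to $0$ as $b\to1$. The threshold $2b^2=1$ is the one found in \cite{BDel} for the fluctuations of additive functionals.

\section{Conclusion}

Given the genealogies, the Wald symmetry tests for pooled lineage data are as accurate, in order of magnitude, as a Student test on the same number of independent observations. This remains true when inheritance is strong enough to slow down the convergence of the design matrices.

We have not revisited the estimation of the reproduction probabilities, for which we refer to \cite{SGM}. Our constants are not numerically explicit, and Theorem~\ref{th:main} is informative only when the last generations contain enough of the data. We do not know whether three moments would suffice.

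\appendix

\section{Technical assumptions and notation}

\subsection{Assumptions}\label{a:hyp}

Let $\cF_\ell=\sigma(X_u,\ |u|\le\ell)$, where $u$ runs over all $m$ trees.
\begin{description}
\item[(H.1)] $\beta=\max(|b_0|,|b_1|)<1$.
\item[(H.2)] For every $\ell\ge0$, the vectors $e_u$, $|u|=\ell$, are conditionally independent given $\cF_\ell$, and
\[
\E[e_u|\cF_\ell]=0,\qquad \E[e_ue_u^t|\cF_\ell]=\Gamma,\qquad \E[|e_u|^4|\cF_\ell]\le K\quad\text{a.s.},
\]
with $\Gamma$ positive definite. The ancestors satisfy $\E[X_u^4]\le K$.
\item[(H.3)] The families $(\delta_u)$ and $(X_u)$ are independent.
\item[(H.4)] The $m$ genealogies are independent copies of a two-type GW tree whose mean matrix has positive entries and dominant eigenvalue $\pi>1$.
\item[(H.5)] For $|u|=\ell$, one has $\E[|e_u|^8|\cF_\ell]\le K$ and $\E[s_us_u^t|\cF_\ell]=\Xi$ a.s., with $\Xi$ positive definite.
\end{description}
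Apart from the non-degeneracy of $\Gamma$ and $\Xi$, all of them hold in the setting of \cite{SGM}, for either choice of $\mathcal I$ made there.

\subsection{Notation and moment bounds}

The letters $C,c$ denote positive constants that depend only on $\theta,\Gamma,K,g$, and on the reproduction laws or on $\Xi$ when (H.4) or (H.5) is used. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of either, and $\preceq$ for the order on symmetric matrices. The eigenvalues of $\Gamma$ are $\gamma_-\le\gamma_+$.

By (H.3), conditioning on $\cO$ amounts to treating the forest as deterministic. We do so everywhere except in Appendix~\ref{a:GW}. Note that $L\le N$ and $L\le n_0,n_1,n_{01}$. For $0\le\ell\le n$, set
\[
\xi_u=D_ue_u\otimes z_u,\qquad v_u=D_u\Gamma D_u\otimes z_uz_u^t,\qquad
M_\ell=\sum_{|u|<\ell}\xi_u,\qquad V_\ell=\sum_{|u|<\ell}v_u .
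\]
Both $M_\ell$ and $V_{\ell+1}$ are $\cF_\ell$-measurable. With $M=M_n$ and $V=V_n$, one has
\[
\wh\theta-\theta=\Sigma^{-1}M,\qquad \gamma_-\Sigma\preceq V\preceq\gamma_+\Sigma .
\]
Let $M^+\in\R^8$ be obtained by appending $\sum_u\delta_{u0}\delta_{u1}e_u\otimes z_u$ to $M$. We have $\|X_{ui}\|_4\le|a_i|+\beta\|X_u\|_4+K^{1/4}$. When the cells are listed generation by generation, the terms of $M^+$ are martingale differences. The Burkholder and Minkowski inequalities thus give
\begin{equation}\label{mom}
\begin{gathered}
\|X_u\|_4\le C,\qquad \|M_{\ell+1}\|_4\le CN_\ell^{1/2},\qquad \|M^+\|_4\le CN^{1/2},\\
\|V_{\ell+1}\|_2\le CN_\ell,\qquad \|\Sigma\|_2\le CN .
\end{gathered}
\end{equation}

\section{Preliminary results}

\subsection{Perturbation of the normalizing matrix}

Let $\mathcal K$ be the convex set of pairs $(\Sigma,V)$ of symmetric $4\times4$ matrices with $\Sigma$ positive definite and $\gamma_-\Sigma\preceq V\preceq\gamma_+\Sigma$. On $\mathcal K$, define
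\[
\Lambda(\Sigma,V)=Q^{-1/2}J^t\Sigma^{-1},\qquad Q=J^t\Sigma^{-1}V\Sigma^{-1}J .
\]
Then $\Lambda V\Lambda^t=I_q$, so that $\|\Lambda\Sigma^{1/2}\|\le\gamma_-^{-1/2}$. The point of the next lemma is that it needs no upper bound on $\Sigma$. Part (a) is a known fact, see \cite{Mat}.

\begin{lemma}\label{l:mat}
(a) Let $Q$ be positive definite and $Q'$ symmetric, both of size $q$. If $\eta=\|Q^{-1/2}Q'Q^{-1/2}-I\|\le1/2$, then $\|Q'^{-1/2}Q^{1/2}-I\|\le C\eta$.

(b) Let $\Lambda,\Lambda'$ correspond to $(\Sigma,V),(\Sigma',V')\in\mathcal K$, with $\Sigma,\Sigma'\succeq\lambda I$ and $\lambda>0$. Set $\eta=(\|\Sigma'-\Sigma\|+\|V'-V\|)/\lambda$. Then $\|\Lambda'-\Lambda\|\le C\eta\lambda^{-1/2}$. If $\eta\le1/2$, one also has $\|(\Lambda'-\Lambda)V^{1/2}\|\le C\eta$.
\end{lemma}

\begin{proof}
Let $(Q_r)$ be a smooth path of positive definite matrices. Denote derivatives in $r$ by a dot, and set $E=Q_r^{-1/2}\dot Q_rQ_r^{-1/2}$ and $B_r=(\frac{d}{dr}Q_r^{-1/2})Q_r^{1/2}$. Differentiate $Q_r^{1/2}Q_r^{1/2}=Q_r$ and write the result in an eigenbasis of $Q_r$, with eigenvalues $\lambda_i$. The entries of $B_r$ are then $-E_{ij}\sqrt{\lambda_j}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. Comparing Frobenius norms gives
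\begin{equation}\label{sqrt}
\|B_r\|\le\sqrt q\,\|E\| .
\end{equation}

For (a), take $Q_r=Q+r(Q'-Q)\succeq Q/2$. Then $\|E\|\le2\eta$ and $\|Q_r^{-1/2}Q^{1/2}\|\le\sqrt2$. It remains to integrate $\frac d{dr}Q_r^{-1/2}Q^{1/2}=B_rQ_r^{-1/2}Q^{1/2}$ over $[0,1]$.

For (b), let $(\Sigma_r,V_r)$ be the segment joining the two pairs, with the corresponding $Q_r$ and $\Lambda_r$. Direct differentiation gives
\[
E=\Lambda_r\big(\dot V_r-\dot\Sigma_r\Sigma_r^{-1}V_r-V_r\Sigma_r^{-1}\dot\Sigma_r\big)\Lambda_r^t,\qquad
\dot\Lambda_r=B_r\Lambda_r-\Lambda_r\dot\Sigma_r\Sigma_r^{-1}.
\]
The matrices $\Sigma_r^{-1/2}\dot\Sigma_r\Sigma_r^{-1/2}$ and $\Sigma_r^{-1/2}\dot V_r\Sigma_r^{-1/2}$ have norm at most $\eta$, while $\Lambda_r\Sigma_r^{1/2}$ and $\Sigma_r^{-1/2}V_r\Sigma_r^{-1/2}$ have norm at most $C$. Hence $\|E\|\le C\eta$, and $\|\dot\Lambda_r\Sigma_r^{1/2}\|\le C\eta$ by \eqref{sqrt}. The first bound follows from $\Sigma_r\succeq\lambda I$. The second follows from $\Sigma_r\succeq\Sigma/2\succeq V/(2\gamma_+)$, which holds when $\eta\le1/2$.
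\end{proof}

\subsection{Gaussian approximation for independent variables}

We first recall two classical estimates. The dimension is at most $4$.

\begin{lemma}\label{l:gauss}
(a) Let $\xi_1,\dots,\xi_k$ be independent centered vectors with covariances $v_1,\dots,v_k$, and let $R$ be positive definite. For any Borel set $B$,
\[
\Big|\E\Big[\cN\Big(\sum_j\xi_j,R\Big)(B)\Big]-\cN\Big(0,R+\sum_jv_j\Big)(B)\Big|\le C\sum_j\E|R^{-1/2}\xi_j|^3 .
\]
(b) If $\Pi$ is positive definite and $\Pi'\succeq0$, the total variation distance between $\cN(y,\Pi)$ and $\cN(y',\Pi')$ is at most
\[
C\|\Pi^{-1}\|^{1/2}|y'-y|+\min\{1,C\|\Pi^{-1}\|\,\|\Pi'-\Pi\|\}.
\]
\end{lemma}

\begin{proof}
For (a), one may assume $R=I$. The third derivatives of $y\mapsto\cN(y,I)(B)$ are bounded uniformly in $B$. Replace the $\xi_j$ one at a time by Gaussian vectors with the same first two moments, and use Taylor's formula. The third absolute moment of the $j$-th Gaussian vector is at most $C\E|\xi_j|^3$.

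For (b), change the mean first and then the covariance, using Pinsker's inequality each time. The second step is trivial when $\|\Pi^{-1}\|\|\Pi'-\Pi\|>1/2$.
\end{proof}

The following result is Corollary~2.2 of Shao and Zhang \cite{SZ}.

\begin{theorem}\label{th:SZ}
Let $(e_u)$ be finitely many independent random variables. Let $\zeta_u\in\R^q$ be a centered function of $e_u$, and suppose that $\zeta=\sum_u\zeta_u$ has covariance $I_q$. Let $\mathsf D\in\R^q$ be a function of $(e_u)$, and let $\cB$ be an event. If $\Delta\ge|\mathsf D|\mathbf 1_\cB$ and each $\Delta^{(u)}$ is independent of $e_u$, then
\[
d(\zeta+\mathsf D)\le259\sqrt q\sum_u\E|\zeta_u|^3+2\E[|\zeta|\Delta]+2\sum_u\E\big[|\zeta_u||\Delta-\Delta^{(u)}|\big]+\PP(\cB^c).
\]
\end{theorem}

\begin{lemma}\label{l:SZ}
In this setting, suppose that $\sum_u\|\zeta_u\|_4^2\le C$ and that $|\mathsf D|\le|F_1||F_2|$ on $\cB$. Suppose also that $F_j=\E F_j+\sum_uf_{j,u}$ for $j=1,2$, where $f_{j,u}$ is a centered vector-valued function of $e_u$. Then
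\[
d(\zeta+\mathsf D)\le C\sum_u\E|\zeta_u|^3+C\|F_1\|_2\|F_2\|_4+\PP(\cB^c).
\]
\end{lemma}

\begin{proof}
Take $\Delta=|F_1||F_2|$ and $\Delta^{(u)}=|F_1-f_{1,u}||F_2-f_{2,u}|$. Since $\|\zeta\|_4^2\le C\sum_u\|\zeta_u\|_4^2\le C$, H\"older's inequality gives $\E[|\zeta|\Delta]\le C\|F_1\|_2\|F_2\|_4$. Next,
\[
|\Delta-\Delta^{(u)}|\le|f_{1,u}||F_2|+|F_1-f_{1,u}||f_{2,u}| .
\]
The vector $F_1-f_{1,u}$ is independent of $e_u$ and has $L^2$ norm at most $\|F_1\|_2$. Therefore
\[
\E\big[|\zeta_u||\Delta-\Delta^{(u)}|\big]\le\|\zeta_u\|_4\big(\|f_{1,u}\|_2\|F_2\|_4+\|F_1\|_2\|f_{2,u}\|_2\big).
\]
Sum over $u$, using the Cauchy--Schwarz inequality and $\sum_u\|f_{j,u}\|_2^2\le\|F_j\|_2^2$.
\end{proof}

\section{Normal approximation on a given forest}

\subsection{Forecasts of the design matrices}

For $0\le\ell\le n-1$, set $\Sigma^{(\ell)}=\E[\Sigma|\cF_\ell]$ and $V^{(\ell)}=\E[V|\cF_\ell]$. For $\ell=n-1$ these are $\Sigma$ and $V$ themselves. The covariances used for smoothing are
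\[
R_{n-1}=V-V_{n-1},\qquad R_\ell=V^{(\ell)}-V_{\ell+1}\succeq\E[R_{n-1}|\cF_\ell]\quad(\ell\le n-2).
\]
Among the cells counted in $L$, choose a set $\mathbb L$ of $L'\ge L/2$ cells of the same type. Denote averages over $u\in\mathbb L$ by $\langle\cdot\rangle$, and set $\bar x_\ell=\E[\langle X_u\rangle|\cF_\ell]$. Let $H_\ell$ be the matrix of the quadratic form $(s,t)\mapsto(s+t\bar x_\ell)^2+t^2$.

\begin{lemma}\label{l:low}
There are $c_1>0$ and an event $\cA\in\cF_{n-1}$ with $\PP(\cA^c)\le C/L$ such that
\[
\Sigma^{(\ell)}\succeq c_1L\,I_4,\qquad R_\ell\succeq c_1L\,I_2\otimes H_\ell
\]
almost surely for $\ell\le n-2$, and on $\cA$ for $\ell=n-1$. The constants do not depend on the law of the ancestors.
\end{lemma}

\begin{proof}
Let $a,b,\sigma^2$ be the parameters of the type of $\mathbb L$. Consider the quadratic forms
\[
q_1(s,t)=\langle(s+tX_u)^2+(s+tX_{u^-})^2\rangle,\qquad q_2(s,t)=\langle(s+tX_u)^2\rangle,
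\]
which we identify with their matrices. The $2L'$ cells $u,u^-$ with $u\in\mathbb L$ are distinct, and each has two observed daughters. Hence $\Sigma\succeq L'I_2\otimes q_1$ and $R_{n-1}\succeq\gamma_-L'I_2\otimes q_2$. Since $(s+tX_u)-b(s+tX_{u^-})=(1-b)s+t(a+\eps_u)$ and $|b|<1$,
\begin{equation}\label{q1}
2q_1(s,t)\ge\big\langle\big((1-b)s+t(a+\eps_u)\big)^2\big\rangle .
\end{equation}

Let $\ell\le n-2$. Given $\cF_\ell$, the right side of \eqref{q1} has expectation $((1-b)s+ta)^2+\sigma^2t^2\ge c(s^2+t^2)$. Conditioning first on $\cF_{n-2}$ and then using Jensen's inequality, we also get $\E[q_2(s,t)|\cF_\ell]\ge(s+t\bar x_\ell)^2+\sigma^2t^2$. This proves both bounds.

Now let $\ell=n-1$. Set $\varsigma=\langle\eps_u^2\rangle-\langle\eps_u\rangle^2$ and $y_u=b(X_{u^-}-\langle X_{u^-}\rangle)$. Set $\chi=\langle y_u\eps_u\rangle/\langle y_u^2\rangle^{1/2}$, with $\chi=0$ if all $y_u$ vanish. The $y_u$ are $\cF_{n-2}$-measurable, and the $\eps_u$, $u\in\mathbb L$, are conditionally independent given $\cF_{n-2}$. Thus $\chi$, $\langle\eps_u\rangle$ and $\langle\eps_u^2\rangle-\sigma^2$ have second moments at most $C/L$. The event
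\[
\cA=\{|\langle\eps_u\rangle|\le1,\ \varsigma-\chi^2\ge\sigma^2/2\}
\]
therefore satisfies $\PP(\cA^c)\le C/L$. On $\cA$, the right side of \eqref{q1} equals
\[
\big((1-b)s+t(a+\langle\eps_u\rangle)\big)^2+\varsigma t^2\ge c(s^2+t^2).
\]
Moreover, the empirical variance of $(X_u)_{u\in\mathbb L}$ is $\langle y_u^2\rangle+2\chi\langle y_u^2\rangle^{1/2}+\varsigma\ge\varsigma-\chi^2$. Hence $q_2(s,t)\ge(s+t\bar x_{n-1})^2+\sigma^2t^2/2$ on $\cA$.
\end{proof}

We have $z_u^tH_\ell^{-1}z_u=1+(X_u-\bar x_\ell)^2$. Set
\[
Y_\ell^2=\frac1L\sum_{u\in\T_\ell^*}\big(1+(X_u-\bar x_\ell)^2\big),
\]
so that $\|Y_\ell\|_4\le C(N_\ell/L)^{1/2}$ by \eqref{mom}. Whenever the bounds of Lemma~\ref{l:low} hold,
\begin{equation}\label{lev}
|R_\ell^{-1/2}\xi_u|^2\le\frac CL|e_u|^2\big(1+(X_u-\bar x_\ell)^2\big),\qquad V_{\ell+1}\preceq CY_\ell^2R_\ell .
\end{equation}
The second inequality is obtained by summing $v_u\preceq\mathrm{tr}(R_\ell^{-1}v_u)R_\ell$ over $\T_\ell^*$.

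The next lemma measures the effect of one generation on the forecasts.

\begin{lemma}\label{l:doob}
For $0\le\ell\le n-2$, one has $\|\Sigma^{(\ell+1)}-\Sigma^{(\ell)}\|_2+\|V^{(\ell+1)}-V^{(\ell)}\|_2\le C\omega_{\ell+1}$.
\end{lemma}

\begin{proof}
Each non-constant entry of $\Sigma$ or $V$ is a linear combination of the $X_v$, or of the $X_v^2$, for $v\in\T^*_{n-1}$, with bounded deterministic coefficients. Cells with $|v|\le\ell$ do not contribute to the increment. If $|v|>\ell$, let $u\in\G^*_{\ell+1}$ be the cell of generation $\ell+1$ on the line of descent of $v$. Iterating the autoregression gives
\[
X_v=x_v+B_v\eps_u+r_v,
\]
where $x_v=\E[X_v|\cF_\ell]$, $B_v$ is deterministic with $|B_v|\le\beta^{|v|-|u|}$, and $r_v$ is a deterministic linear combination of the later noise variables on that line. By (H.2), given $\cF_{\ell+1}$, the variable $r_v$ is centered with a deterministic variance. The increments of the forecasts of $X_v$ and $X_v^2$ are therefore
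\[
B_v\eps_u\qquad\text{and}\qquad2x_vB_v\eps_u+B_v^2(\eps_u^2-\E\eps_u^2).
\]
So the increment of an entry has the form $\sum_{u\in\G^*_{\ell+1}}\big(\alpha_u\eps_u+\alpha_u'(\eps_u^2-\E\eps_u^2)\big)$. Here $\alpha_u$ is $\cF_\ell$-measurable, $\alpha'_u$ is deterministic, and $\|\alpha_u\|_2+|\alpha_u'|\le Cw_u$. Each term has $L^2$ norm at most $Cw_u$. Terms indexed by cells of the same type are orthogonal, because these cells have distinct mothers. The result follows.
\end{proof}

Finally, let $\wt\phi$ be defined as $\wh\phi$, with the true noise in place of the residuals. Orthogonality gives $\|\wt\phi-\phi\|_2\le CL^{-1/2}$.

\begin{lemma}\label{l:res}
On $\cA$, one has $|\wh\theta-\theta|\le C|M^+|/L$ and $|\mathbf n(\wh\phi-\wt\phi)|\le C|M^+|^2/L$.
\end{lemma}

\begin{proof}
The first bound follows from $\Sigma\succeq c_1LI$. Write $\wh\eps_{ui}=\eps_{ui}-h_{ui}$, where $h_{ui}=(\wh a_i-a_i)+(\wh b_i-b_i)X_u$, and expand each coordinate of $\mathbf n(\wh\phi-\wt\phi)$. The terms linear in $h$ are sums of products of a coordinate of $M^+$ and a coordinate of $\wh\theta-\theta$. The quadratic terms are bounded in absolute value by $\sum_{u,i}\delta_{ui}h_{ui}^2=M^t\Sigma^{-1}M$. All are at most $C|M^+|^2/L$.
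\end{proof}

\subsection{Bound for the autoregressive parameters}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a convex Borel set $A\subset\R^q$. Set $\Lambda_\ell=\Lambda(\Sigma^{(\ell)},V^{(\ell)})$, which is defined almost surely for $\ell\le n-2$ and on $\cA$ for $\ell=n-1$. Since $V_{\ell+1}\preceq V^{(\ell)}$, we may define
\begin{align*}
U_\ell&=\cN\big(\Lambda_\ell M_\ell,\ I-\Lambda_\ell V_\ell\Lambda_\ell^t\big)(A),&&0\le\ell\le n-1,\\
U'_\ell&=\cN\big(\Lambda_\ell M_{\ell+1},\ I-\Lambda_\ell V_{\ell+1}\Lambda_\ell^t\big)(A),&&0\le\ell\le n-2,
\end{align*}
with $U_{n-1}=0$ on $\cA^c$. Note that $U_0=\cN(0,I)(A)$. We compare $U_\ell$ with $U'_\ell$, then $U'_\ell$ with $U_{\ell+1}$, and finally $U_{n-1}$ with $\PP(T\in A|\cF_{n-1})$.

\medskip\noindent\emph{Step 1: adding a generation.}
Let $\ell\le n-2$ and $B=\{y\in\R^4:\Lambda_\ell(M_\ell+y)\in A\}$. As $\Lambda_\ell V^{(\ell)}\Lambda_\ell^t=I$, we have
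\[
U'_\ell=\cN\Big(\sum_{u\in\G_\ell^*}\xi_u,R_\ell\Big)(B),\qquad U_\ell=\cN\Big(0,R_\ell+\sum_{u\in\G_\ell^*}v_u\Big)(B).
\]
Apply Lemma~\ref{l:gauss}(a) conditionally on $\cF_\ell$. By \eqref{lev} and \eqref{mom}, this gives $|\E U'_\ell-\E U_\ell|\le C|\G_\ell^*|L^{-3/2}$. Hence
\begin{equation}\label{step1}
\sum_{\ell=0}^{n-2}|\E U'_\ell-\E U_\ell|\le CNL^{-3/2}.
\end{equation}

\noindent\emph{Step 2: updating the forecast.}
Let $\ell\le n-2$. When $\ell=n-2$, we work on $\cA$. Set $\Theta=\Lambda_{\ell+1}-\Lambda_\ell$ and
\[
\eta_\ell=\big(\|\Sigma^{(\ell+1)}-\Sigma^{(\ell)}\|+\|V^{(\ell+1)}-V^{(\ell)}\|\big)/(c_1L).
\]
Let $\Pi$ and $\Pi'$ be the covariances in $U'_\ell$ and $U_{\ell+1}$. We have $\Pi=\Lambda_\ell R_\ell\Lambda_\ell^t$, and $V^{(\ell)}\preceq(1+CY_\ell^2)R_\ell$ by \eqref{lev}. Thus $\|\Pi^{-1}\|\le1+CY_\ell^2$. Both $\Lambda_\ell V_{\ell+1}^{1/2}$ and $\Lambda_{\ell+1}V_{\ell+1}^{1/2}$ have norm at most $1$, so $\|\Pi'-\Pi\|\le2\|\Theta V_{\ell+1}^{1/2}\|$. Lemma~\ref{l:gauss}(b) yields
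\[
|U_{\ell+1}-U'_\ell|\le C(1+Y_\ell)|\Theta M_{\ell+1}|+\min\big\{1,\,C(1+Y_\ell^2)\|\Theta V_{\ell+1}^{1/2}\|\big\}.
\]
By Lemma~\ref{l:mat}(b), $\|\Theta\|\le C\eta_\ell L^{-1/2}$. We bound the minimum in three cases.
\begin{itemize}
\item If $Y_\ell\le1$, it is at most $C\eta_\ell(\|V_{\ell+1}\|/L)^{1/2}$.
\item If $Y_\ell>1$ and $\eta_\ell\le1/2$, it is at most $C\eta_\ell Y_\ell^2$, by the second bound of Lemma~\ref{l:mat}(b) and $V_{\ell+1}\preceq V^{(\ell)}$.
\item If $Y_\ell>1$ and $\eta_\ell>1/2$, it is at most $1\le2\eta_\ell Y_\ell^2$.
\end{itemize}
In all cases,
\[
|U_{\ell+1}-U'_\ell|\le C\eta_\ell\Big[(1+Y_\ell)\frac{|M_{\ell+1}|}{\sqrt L}+\frac{\|V_{\ell+1}\|^{1/2}}{\sqrt L}+Y_\ell^2\Big].
\]
By \eqref{mom} and the bound on $\|Y_\ell\|_4$, the bracket has $L^2$ norm at most
\[
C\big((N_\ell/L)^{1/2}+N_\ell/L\big)\le C(NN_\ell)^{1/2}/L .
\]
Lemma~\ref{l:doob} gives $\|\eta_\ell\|_2\le C\omega_{\ell+1}/L$. Using the Cauchy--Schwarz inequality and adding $\PP(\cA^c)$, we obtain
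\begin{equation}\label{step2}
\sum_{\ell=0}^{n-2}\E|U_{\ell+1}-U'_\ell|\le CN^{1/2}SL^{-2}+CL^{-1}.
\end{equation}

\noindent\emph{Step 3: linearization.}
On $\cA$, set $\Lambda=\Lambda_{n-1}$, $\Omega=\Sigma^{-1}V\Sigma^{-1}$, $Q=J^t\Omega J$ and
\[
T^\circ=Q^{-1/2}J^t(\wh\theta-\theta)=\Lambda M .
\]
Introduce the vectors
\[
F_1=\big(\wt\phi-\phi,\ \|\Sigma\|^{1/2}L^{-3/2}M^+\big),\qquad F_2=L^{-1/2}M^+ ,
\]
and the event $\cB=\{|F_1|\le c_2\}$, where $c_2$ is a small constant. By \eqref{mom} and Markov's inequality,
\begin{equation}\label{F}
\|F_1\|_2\le CNL^{-3/2},\qquad\|F_2\|_4\le C(N/L)^{1/2},\qquad\PP(\cB^c)\le CNL^{-3/2}.
\end{equation}
We now work on $\cA\cap\cB$. Since $\|\Sigma\|\ge c_1L$, we have $|M^+|/L\le C|F_1|$. Lemma~\ref{l:res} then gives
\begin{equation}\label{cons}
|\wh\theta-\theta|+\|\wh\Gamma-\Gamma\|\le C|F_1| .
\end{equation}
For small $c_2$, the estimator $\wh\theta$ thus lies in a fixed ball around $\theta$ on which $g$ has bounded second derivatives. From $\gamma_-\Sigma^{-1}\preceq\Omega\preceq\gamma_+\Sigma^{-1}$, we get $\|\Omega\|\le C/L$ and $\|Q^{-1/2}\|\le C\|\Sigma\|^{1/2}$. Taylor's formula and $|\wh\theta-\theta|\le C|M^+|/L$ now give
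\[
\|\Omega^{1/2}(\wh J-J)Q^{-1/2}\|\le C|F_1|,\qquad
\big|Q^{-1/2}(g(\wh\theta)-g(\theta))-T^\circ\big|\le C|F_1||F_2| .
\]
In addition, $\Omega^{1/2}JQ^{-1/2}$ has orthonormal columns, and $\pm(\wh\Omega-\Omega)\preceq\|\wh\Gamma-\Gamma\|\Sigma^{-1}\preceq C|F_1|\Omega$. So $\wh Q=\wh J^t\wh\Omega\wh J$ satisfies
\[
\|Q^{-1/2}\wh QQ^{-1/2}-I\|\le C|F_1|\le1/2
\]
if $c_2$ is small enough. In particular $T$ is well defined, and $\|\wh Q^{-1/2}Q^{1/2}-I\|\le C|F_1|$ by Lemma~\ref{l:mat}(a). As $|T^\circ|\le C|F_2|$, we conclude that
\begin{equation}\label{lin}
|T-T^\circ|\le C|F_1||F_2|\qquad\text{on }\cA\cap\cB .
\end{equation}

\noindent\emph{Step 4: the last generation.}
We condition on $\cF_{n-1}$ and work on $\cA$. Conditional $L^p$ norms are written $\|\cdot\|'_p$. The matrix $\Pi=\Lambda R_{n-1}\Lambda^t$ is the covariance in $U_{n-1}$, and $\|\Pi^{-1/2}\|\le CY_{n-1}$ by \eqref{lev}. Write
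\[
\Pi^{-1/2}(T-\Lambda M_{n-1})=\sum_{u\in\G^*_{n-1}}\zeta_u+\mathsf D,\qquad
\zeta_u=\Pi^{-1/2}\Lambda\xi_u,\qquad\mathsf D=\Pi^{-1/2}(T-T^\circ).
\]
We check the assumptions of Lemma~\ref{l:SZ}. The $\zeta_u$ are conditionally independent and centered, with total covariance $I_q$. Each is of the form $G_ue_u$ with $G_u$ an $\cF_{n-1}$-measurable matrix. Hence $(\|\zeta_u\|'_4)^2\le K^{1/2}\|G_u\|^2\le C\,\mathrm{tr}(G_u\Gamma G_u^t)$, and these traces sum to $q$. Since $\Sigma$ is $\cF_{n-1}$-measurable, $F_1$ and $F_2$ have the required additive form. Finally, $|\mathsf D|\le CY_{n-1}|F_1||F_2|$ on $\cB$, by \eqref{lin}.

The matrix $\Pi^{-1/2}\Lambda R_{n-1}^{1/2}$ has orthonormal rows, so $|\zeta_u|\le|R_{n-1}^{-1/2}\xi_u|$. Apply Lemma~\ref{l:SZ} to the convex set $\Pi^{-1/2}(A-\Lambda M_{n-1})$ and use \eqref{lev}. On $\cA$, this gives
\begin{align*}
|\PP(T\in A|\cF_{n-1})-U_{n-1}|\le{}&CL^{-3/2}\sum_{u\in\G^*_{n-1}}\big(1+|X_u-\bar x_{n-1}|^3\big)\\
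&+CY_{n-1}\|F_1\|'_2\|F_2\|'_4+\PP(\cB^c|\cF_{n-1}).
\end{align*}
By H\"older's inequality and \eqref{F}, the second term has expectation at most $C\|Y_{n-1}\|_4\|F_1\|_2\|F_2\|_4\le CN^2L^{-5/2}$. The other two have expectation at most $CNL^{-3/2}$. Adding $\PP(\cA^c)$, we get
\begin{equation}\label{step4}
|\PP(T\in A)-\E U_{n-1}|\le CN^2L^{-5/2}.
\end{equation}
Since $1\le L\le N$, the theorem follows from \eqref{step1}, \eqref{step2} and \eqref{step4}. Taking $\mathsf D=0$ in Step~4 shows that the same bound holds for $T^\circ$.
\end{proof}

\subsection{Bound for the noise parameters}

\begin{proof}[Proof of Theorem~\ref{th:var}]
We have $(\mathbf n(\wt\phi-\phi))_{\mathcal I}=\sum_uE_us_u$. This martingale has a deterministic bracket, so no forecast is needed. For $0\le\ell\le n-1$ and a convex Borel set $A$, set
\[
\Psi_\ell=\sum_{|u|\ge\ell}E_u\Xi E_u\succeq L\,\Xi,\qquad
U_\ell=\cN\Big(\sum_{|u|<\ell}E_us_u,\Psi_\ell\Big)(\Psi_0^{1/2}A).
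\]
Then $U_0=\cN(0,I)(A)$. Lemma~\ref{l:gauss}(a), applied given $\cF_\ell$ with $R=\Psi_{\ell+1}$ for each $\ell\le n-2$, yields $|\E U_{n-1}-U_0|\le CNL^{-3/2}$.

For the last generation, we apply Lemma~\ref{l:SZ} given $\cF_{n-1}$, on $\cA$, with
\[
\zeta_u=\Psi_{n-1}^{-1/2}E_us_u,\qquad\mathsf D=\Psi_{n-1}^{-1/2}\big(\mathbf n(\wh\phi-\wt\phi)\big)_{\mathcal I}.
\]
By (H.5), the condition on the fourth moments is checked as in Step~4, and the third moments sum to at most $CNL^{-3/2}$. Lemma~\ref{l:res} gives $|\mathsf D|\le CL^{-3/2}|M^+|^2$. We may thus take $F_1=CL^{-3/2}M^+$, $F_2=M^+$, and the whole space for $\cB$. By \eqref{mom} and Lemma~\ref{l:low}, we obtain $|\PP(T^\phi\in A)-\E U_{n-1}|\le CNL^{-3/2}$.
\end{proof}

\section{Normal approximation for GW genealogies}\label{a:GW}

The forest is now random, and we need to control $N$, $S$ and $L$. Let $\cO_\ell=\sigma(\delta_u,\ |u|\le\ell)$, and let $Z_\ell^i$ be the number of cells of type $i$ in $\G_\ell^*$. We use two classical consequences of (H.4), see \cite{Har} and \cite[Section~2.2.2]{SGM11}. First, $cm\pi^\ell\le\E Z_\ell^i\le Cm\pi^\ell$ for $\ell\ge1$. Second, for fixed $m$, $\pi^{-\ell}Z_\ell^i$ converges almost surely to a limit which is positive on $\nex$.

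\begin{lemma}\label{l:GW}
Suppose that \emph{(H.1)} and \emph{(H.4)} hold.

(a) There is a random variable $W$, not depending on $n$, such that $\|W\|_2\le C$ and $N+S\le CWm\pi^n$ for all $n$.

(b) For $n\ge3$, one has $\PP(L<cm\pi^n)\le\exp(-cm)$. For fixed $m$, one has $\liminf_n\pi^{-n}L>0$ almost surely on $\nex$.
\end{lemma}

\begin{proof}
For an observed cell $u$, let $Z_k(u)$ be the number of its observed descendants in generation $|u|+k$, with $Z_0(u)=1$. Set $W_u=\sup_k\pi^{-k}Z_k(u)\ge1$. Given $\cO_\ell$, the $W_u$, $u\in\G_\ell^*$, are independent, with laws depending only on the types.

These two laws have finite fourth moments. Indeed, weighting the descendants by a positive right eigenvector of the mean matrix gives a martingale comparable to $\pi^{-k}Z_k(u)$. Its increment after time $k$ is $\pi^{-k-1}$ times a sum of $Z_k(u)$ conditionally independent, centered and bounded variables. For $p\ge2$, the $L^p$ norm of this increment is thus at most $C\pi^{-k}\|Z_k(u)\|_{p/2}^{1/2}$. Taking $p=2$ and then $p=4$ bounds it by $C\pi^{-k/2}$, which is summable.

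Now set
\[
W=\sup_\ell\frac1{m\pi^\ell}\sum_{u\in\G_\ell^*}W_u^2 .
\]
Given $\cO_\ell$, the sum has expectation at most $C|\G_\ell^*|\le C\pi^\ell\sum_{|v|=0}W_v$. Its deviation from this conditional expectation has $L^2$ norm at most $C(m\pi^\ell)^{1/2}$. Summing the normalized deviations over $\ell$ gives $\|W\|_2\le C$. By the definition of $W$,
\[
N_\ell\le CWm\pi^\ell,\qquad\omega_\ell\le(Wm\pi^\ell)^{1/2}\sum_{k=0}^{n-1-\ell}(\beta\pi)^k .
\]
Therefore
\[
S\le CWm\sum_{k\ge0}\beta^k\sum_{0\le\ell\le n-1-k}\pi^{\ell+k}\le\frac{CWm\pi^n}{1-\beta},
\]
which proves (a).

Since $\pi>1$, there is a type $i$ with $p=p^{(i)}(1,1)>0$. Consider the cells of type $i$ in $\G^*_{n-2}$ that have two observed daughters and whose daughter of type $i$ also has two. Their number is at most $L$. Given $\cO_{n-2}$, it is binomial with parameters $Z^i_{n-2}$ and $p^2$. Chebyshev's inequality and the Borel--Cantelli lemma show that it equals $p^2Z^i_{n-2}+o(\pi^n)$ almost surely. This gives the second claim of (b).

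The contribution $L_1$ of one tree to $L$ also satisfies $\E L_1\ge c\pi^n$ by this argument, and $\E L_1^2\le C\pi^{2n}$ by (a). The Paley--Zygmund inequality gives $\PP(L_1\ge c\pi^n)\ge c$. The first claim follows from Hoeffding's inequality for the number of trees in which this event occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:GW}]
Theorem~\ref{th:main} and Lemma~\ref{l:GW}(a) give
\begin{equation}\label{GWb}
d_\cO(T)\le\min\big\{1,\ CW^2(m\pi^n)^2L^{-5/2}\big\}.
\end{equation}
For fixed $m$, this is $O(\pi^{-n/2})$ almost surely on $\nex$, by Lemma~\ref{l:GW}(b). As $|\T_n^*|=O(\pi^n)$, the rate in (i) follows. On $\nex$, both $\PP(\cA^c|\cO)\le C/L$ and $\E[|F_1|^2|\cO]\le CN^2/L^3$ are $O(\pi^{-n})$, hence summable in $n$. So almost surely on $\nex$, $F_1\to0$ and $\cA\cap\cB$ occurs for all large $n$. Consistency then follows from \eqref{cons}.

The event $\nex$ belongs to $\cO$, and its probability is at least the survival probability of one tree. Hence $d_{\nex}(T)\le C\E[d_\cO(T)\mathbf 1_{\nex}]$. To obtain (ii), integrate \eqref{GWb} separately on $\{L\ge cm\pi^n\}$ and on its complement.

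For (iii), any sequence of pairs with $m+n\to\infty$ has a subsequence along which either $m\to\infty$, or $m$ is constant and $n\to\infty$. Use (ii) in the first case and dominated convergence in \eqref{GWb} in the second.

Finally, the bound of Theorem~\ref{th:var} is at most a constant times that of Theorem~\ref{th:main}, so \eqref{GWb} also holds for $T^\phi$.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:low}(i)]
Here every $X_u$ equals $\pm1$. When $\Sigma$ is invertible, $\wh a_0+\wh b_0$ is the average of the $\eps_{u0}$ over the mothers with $X_u=1$. So $T=0$ whenever $\sum_u\mathbf 1_{\{X_u=1\}}\eps_{u0}=0$. Let $s$ be the part of this sum with $|u|<n-1$, and let $k$ be the number of cells of generation $n-1$ with $X_u=1$.

The variable $s$ is $\cF_{n-2}$-measurable and $\E s^2\le N$. The variable $k$ is independent of $\cF_{n-2}$, and is binomial with parameters $m2^{n-1}\ge N/2$ and $1/2$. In particular, $s+k$ is even with probability $1/2$. For large $N$, the event
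\[
\{s+k\text{ is even},\ |s|\le2\sqrt N,\ N/8\le k\le N\}
\]
thus has probability at least $1/8$. Given $\cF_{n-1}$, the rest of the sum is a simple random walk with $k$ steps. On the above event, it equals $-s$ with probability at least $cN^{-1/2}$, by Stirling's formula. Hence $\PP(T=0)\ge cN^{-1/2}$, whereas the convex set $\{0\}$ has Gaussian measure zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}(ii)]
In this proof, constants $C$ do not depend on $x$, while $O(\cdot)$ and $o(\cdot)$ may. We have $N=2^n-1$. Take $J=(1,1,0,0)^t$, $\nu=1/(1-b^2)$ and $\mu=(\mu_1,\mu_2)$, where $\mu_j=N^{-1}\sum_uX_u^j$. Then
\[
\sqrt N(\wh a_0+\wh b_0-b)=f(\mu)^{1/2}\,T^\circ,\qquad f(\mu)=\frac{1-2\mu_1+\mu_2}{\mu_2-\mu_1^2},\qquad f(0,\nu)=2-b^2 .
\]
The probability in the statement is $\PP(T^\circ\le\tau(\mu))$, where $\tau=(f(0,\nu)/f)^{1/2}$. The function $\tau$ is smooth near $(0,\nu)$, with $\tau(0,\nu)=1$ and $\partial_1\tau(0,\nu)=1/(1+\nu)$.

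We first compute the mean of $\mu$. We have $\E X_u=xb^{|u|}$ and $\E X_u^2=\nu+(x^2-\nu)b^{2|u|}$. Since $2b^2>1$,
\[
\E\mu_1=\frac{xb^n}{2b-1}+o(b^n),\qquad\E\mu_2=\nu+O(b^{2n}).
\]
The bound of Theorem~\ref{th:main} for $T^\circ$ is $O(2^{-n/2})=o(b^n)$. Therefore
\begin{equation}\label{bias}
\PP\big(T^\circ\le\tau(\E\mu)\big)=\Phi(1)+\frac{\Phi'(1)\,x\,b^n}{(1+\nu)(2b-1)}+o(b^n).
\end{equation}

We next bound the fluctuations of $\mu$. Write $X_u=xb^{|u|}+X'_u$, where $X'$ is the process started from $0$, and define $\mu'$ accordingly. Then
\[
\mu-\E\mu=\mu'-\E\mu'+\Big(0,\ 2xN^{-1}\sum_ub^{|u|}X'_u\Big).
\]
Lemma~\ref{l:doob}, applied to $X'$, and the orthogonality of martingale increments give
\[
\|\mu'-\E\mu'\|_2^2\le CN^{-2}\sum_{\ell=1}^{n-1}2^\ell(2b)^{2(n-\ell)}\le Cb^{2n}.
\]
In $\sum_ub^{|u|}X'_u$, a noise variable of generation $\ell$ has a coefficient at most $Cb^\ell(2b^2)^{n-\ell}$. This sum therefore has $L^2$ norm $O((2b^2)^n)=O(Nb^{2n})$. Altogether,
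\[
\|\mu-\E\mu\|_2\le Cb^n+o(b^n).
\]
In particular $\mu\to(0,\nu)$ in probability, which gives the stated limit law.

Fix a small ball around $(0,\nu)$ on which $\tau$ is Lipschitz. Outside an event of probability $O(b^{2n})+O(2^{-n})=o(b^n)$, the vector $\mu$ lies in this ball and $\cA$ occurs. In that case $Y_{n-1}^2\le C(1+\mu_2)\le C$. Given $\cF_{n-1}$, the variable $T^\circ$ is then Gaussian with variance $\Lambda R_{n-1}\Lambda^t\ge1/C$, by \eqref{lev}. This constant does not depend on $x$, by Lemma~\ref{l:low}. Since $\mu$ is $\cF_{n-1}$-measurable,
\[
\big|\PP(T^\circ\le\tau(\mu))-\PP(T^\circ\le\tau(\E\mu))\big|\le C\E|\mu-\E\mu|+o(b^n)\le Cb^n+o(b^n).
\]
Comparing with \eqref{bias} and choosing $x$ large enough completes the proof.
\end{proof}

\end{document}
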